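# DPCE: Byzantine-Robust Locally Private Convex Optimization with Nearly Matching Bounds on Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, exact optimization by $N$ agents, $f$ of them Byzantine, is governed by $2f$-redundancy. We determine, up to logarithmic factors in an exponent, what replaces this condition when the public transcript must be $\epsilon$-differentially private with $\epsilon\le1$. Suppose that the costs are convex and differentiable on $\mathbb R^d$, that any $N-r$ non-faulty agents determine the optimum, and that the faulty set is fixed in advance. Let $k=1+df/(\epsilon r)$.

For $r\ge Cf/\epsilon$, our algorithm DPCE succeeds once $N\ge\epsilon^{-2}(2dN/r)^{O(k\log 2k)}$, up to a factor polylogarithmic in the precision. Each agent sends at most one bit. Strong convexity is not needed, and the output is exact for quadratic costs with bounded integer coefficients. Conversely, for large $d$ and $Cd\le r\le N/8$, every private algorithm needs $\exp(\Omega(df/(\epsilon r)))$ agents, however interactive it is. DPCE is not computationally efficient; we give an efficient variant for $r\ge Cdf/\epsilon$.

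**Keywords:** Federated optimization, Local differential privacy, Byzantine robustness, Redundancy, Lower bounds

## 1. Introduction

Federated optimization has to cope with participants that lie and with observers that read every message. For the first threat alone, the limit is known. Gupta and Vaidya [2] showed that the non-faulty agents can find their exact optimum if and only if their costs are $2f$-redundant. This condition involves neither the dimension nor the conditioning of the problem.

Lu and Wu [1] proposed DPF-SGD in order to keep this exactness while making all messages differentially private (DP). Their convergence analysis needs the effective noise to vanish, whereas their privacy theorem calibrates the noise to a fixed horizon. The two results therefore do not give both guarantees for a single run. They also assume that every local cost is strongly convex. Together with redundancy, this means that each non-faulty agent can compute the optimum alone.

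The underlying question remains: when the agents need one another to locate the optimum, how much redundancy permits privacy, robustness and exactness together?

**Our contribution.** We show that the answer is controlled by $df/(\epsilon r)$, where $r$ is the redundancy. For $\epsilon\le1$, in the ranges below, the logarithm of the required number of agents equals this quantity up to logarithmic factors and terms. Throughout, the costs are convex and differentiable and the faulty set is fixed before execution.

- **Sufficiency:** For every $r\ge Cf/\epsilon$, differentially private candidate elimination (DPCE) attains this exponent with polylogarithmic dependence on the precision (Theorem 1). It is exact for integer quadratic costs (Corollary 1).
- **Necessity:** For large $d$ and $Cd\le r\le N/8$, every private algorithm needs $\ln N\ge c\,df/(\epsilon r)$. This holds for every $\epsilon>0$ and any number of rounds (Theorem 4).
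- **Efficiency:** For $r\ge Cdf/\epsilon$, polynomially many agents and polynomial computation suffice, provided agents can project onto their own minimizer sets (Theorem 2).
- **Failure of $2f$-redundancy:** For any fixed $\epsilon$ and large $f$, $2f$-redundancy is insufficient, even in dimension one (Theorem 3).

Thus, with polynomially many agents, privacy raises the redundancy needed per faulty agent from $2$ to $\tilde\Theta(d/\epsilon)$. Between these values, redundancy can be traded for exponentially many agents.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 describes DPCE, and Section 5 analyzes it. Section 6 treats privacy and proves the lower bounds. Section 7 concludes. The longer proofs are in the Appendix.

## 2. Related Work

### 2.1. Byzantine Robustness with Privacy

Guerraoui et al. [3] showed that privacy noise interferes with standard robust aggregation. Allouah et al. [4] established a trade-off between privacy, robustness and utility, and recent results include [5, 6]. These works bound the error left by noise, faults and heterogeneity. We ask when redundancy can remove that error.

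The closest lower bounds are those of Cheu, Smith and Ullman [7]. They corrupt random users to mask the input distribution of a non-interactive locally private protocol. For Euclidean mean estimation, their manipulation error is essentially dimension-free. We apply their masking idea to fully interactive protocols and find that locating a common minimizer costs a full factor of $d$. A direct argument is needed because full interaction can be exponentially stronger than querying each user once [8]. Our Lemma 5 is a Boolean version of the equator sampling theorem of Klartag and Regev [9, Theorem 5.2], proved by their method.

### 2.2. Optimization from Inaccurate Averages

Locally private agents can simulate statistical queries, that is, averages reported within a tolerance [10]. The statistical query methods of [11, 12] achieve logarithmic dependence on conditioning with a tolerance that is inverse polynomial in $d$. Rescaling methods have also been used for private linear programming with a trusted curator [13, 14]. Theorem 2 combines multi-rank rescaling [15, 16] with the mean estimation idea of [12].

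Theorem 1 must work with a tolerance up to about $d$ times larger than Theorem 2 allows. To our knowledge, the trade-off in this range is new, as is its main ingredient, Lemma 2. The proof uses a density resembling the $K$-norm mechanism [17] and a normalization in the spirit of Forster's [18]. The use of minimax to choose random queries follows Feldman [19].

## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

The letters $c,C$ denote positive universal constants that may change between statements. We write $x_+=\max\{x,0\}$, and $D\phi$ for the mean of $\phi$ under a distribution $D$.

If a real random variable $Y$ has a log-concave density and $\mathbb EY^2\le1$, then [20, Lemma 5.17]
$$\mathbb P(|Y|>t)\le e^{1-t}\qquad(t\ge0).\tag{1}$$
Hence $\mathbb EY^4\le24e$. If $\mathbb EY^2=1$, Hölder's inequality then gives $\mathbb E|Y|\ge1/9$. Linear images of log-concave distributions are log-concave.

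For $\psi:\{\pm1\}^n\to\mathbb R$ and $0\le\vartheta\le1$, the hypercontractive inequality [21] states that
$$\sum_S\vartheta^{|S|}\hat\psi(S)^2\le\|\psi\|_{1+\vartheta}^2,\tag{2}$$
where norms refer to the uniform probability measure.

### 3.2. System Model

There are $N$ agents and a coordinator. Agent $i$ holds a convex differentiable cost $q^i:\mathbb R^d\to\mathbb R$ with nonempty minimizer set $X^i$. The set $\mathcal H$ of non-faulty agents has size at least $N-f$.

**Definition 1 ($r$-redundancy).** Let $f<r<N$. The instance is $r$-redundant if one point $w^*$ is the unique minimizer of $\sum_{i\in S}q^i$ for every $S\subseteq\mathcal H$ with $|S|\ge N-r$.

For $r=2f$, this is the condition of [1, 2] with a unique optimum. Comparing $S=\mathcal H$ with $S=\mathcal H\setminus\{i\}$ gives $\nabla q^i(w^*)=0$. So $r$-redundancy holds exactly when $w^*$ lies in every non-faulty $X^i$ and every other point lies in fewer than $N-r$ of them.

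An algorithm runs for an arbitrary finite number of steps. The transcript so far determines the next speaker. That speaker draws a message, in a standard Borel space, from a distribution depending on the transcript and, for an agent, on its cost. The output is a function of the transcript. Independent private randomness, including private step sizes, fits this model by conditioning. There are no secret channels or shared keys.

### 3.3. Threat Model

The faulty set is unknown and is fixed before execution. Faulty agents may collude, know every cost, and react to all earlier messages. An eavesdropper sees the whole transcript.

**Definition 2 (Privacy).** An algorithm is $(\epsilon,\delta)$-private if, whenever two cost profiles differ at one agent, their fault-free transcript laws satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. It is $\epsilon$-private if $\delta=0$.

As in [1], the two profiles need not be redundant. The lower bounds use only this definition. Our algorithms also remain private when the other participants misbehave.

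### 3.4. Design Objectives

We assume $\|w^*\|\le R$, and fix a precision $0<\gamma\le R/2$ and a failure probability $0<\beta\le1/2$.

**Definition 3.** A *$\gamma$-solution* is a point within distance $\gamma$ of $X^i$ for at least $N-r$ non-faulty agents.

The only $0$-solution is $w^*$. On a fixed instance, $\gamma$-solutions converge to $w^*$ as $\gamma\to0$, because each convex function $\max_{i\in S}\operatorname{dist}(\cdot,X^i)$, with $S$ as in Definition 1, vanishes only at $w^*$.

An *integer quadratic of height $Z$* is a cost $\frac12w^\top Aw-b^\top w+\text{const}$ that attains its minimum, where $A\succeq0$ and $b$ have integer entries of absolute value at most $Z$. For these costs we recover $w^*$ exactly.

Throughout,
$$\theta=\tanh(\epsilon/2),\qquad \rho=\frac r{2N},\qquad k=1+\frac{df}{\theta r}.$$
Note that $\theta$ is of order $\min\{\epsilon,1\}$.

## 4. Proposed DPCE

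### 4.1. Overview

A private bit carries a signal of size $\theta$. Faulty agents can therefore shift an estimated average by about $f/(\theta N)$. The rescaling method of Theorem 2 needs this shift to be at most of order $\rho/d$.

For larger shifts, DPCE maintains a finite set of candidate solutions. It asks random queries and lets each candidate weight the answers differently. The weights are designed so that the true candidate always receives a small score. In each round, either a solution is found or a noticeable fraction of the candidates receive large scores and are eliminated.

### 4.2. Construction of DPCE

#### 4.2.1. Initialization

Let $V$ be a $\gamma$-net of the ball of radius $R$, with $|V|\le(3R/\gamma)^d$. Agent $i$ forms
$$K^i=\{v\in V:\operatorname{dist}(v,X^i)\le\gamma\}.$$
All non-faulty $K^i$ contain the net point $v^*$ nearest to $w^*$. Let $\mathcal K$ be the family of nonempty subsets of $V$, and let $D$ be the distribution of $K^i$ for a uniform $i\in\mathcal H$.

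For $y\in\mathbb R^d$, put $\chi_y(K)=\mathbf 1\{y\notin\operatorname{conv}K\}$. Every point of $\operatorname{conv}K^i$ is within $\gamma$ of $X^i$. Hence, when $r\ge2f$, any $y$ with $D\chi_y\le\rho$ is a $\gamma$-solution.

#### 4.2.2. Private Queries

A *query* is a function $\phi$ of an agent's cost with values in $[0,1]$. A query defined on $\mathcal K$ takes the value $0$ on the empty set.

To evaluate a query, the coordinator polls a batch of agents. Each is chosen uniformly among those never polled before, and returns $Y\in\{\pm1\}$ with $\mathbb EY=\theta\phi$. Invalid or missing replies count as $1$. The *answer* is the batch average of $Y/\theta$. Lemma 1 gives the batch size.

#### 4.2.3. Tests and Elimination

Set
$$\tau=\max\Big\{\frac{4f}{\theta N},\ \frac{\rho}{320d}\Big\}.$$
For DPCE we assume $r\ge2560f/\theta$, so that $\tau\le\rho/320$.

**Definition 4 (Test).** A *test of width $W$* consists of a distribution $\mathcal R$ on queries $\phi\in[0,1]^{\mathcal K}$ and, for each $v\in V$, two probability densities $\omega_v^+,\omega_v^-\le W$ with respect to $\mathcal R$. Its *score*
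$$S_v(K)=\mathbb E_{\phi\sim\mathcal R}\big[(\omega_v^+(\phi)-\omega_v^-(\phi))\,\phi(K)\big]$$
must satisfy $S_v(K)\le\tau$ whenever $v\in K$.

Scores lie in $[-1,1]$. Tests of width $W$ are closed under mixing: mix the measures $\mathcal R$ and the measures $\omega_v^\pm\mathcal R$ with the same weights. The scores then mix linearly.

**Algorithm 1: DPCE**

Take $W$ from Lemma 2. Set $t_{\max}=\lfloor\tau^{-1}\ln|V|\rfloor+1$, $M=\lceil CW^2\tau^{-2}\ln(|V|t_{\max}/\beta)\rceil$ and $U=V$. Repeat at most $t_{\max}$ times, while $U\neq\emptyset$:

1. Choose the distribution $\mathcal Y$ and the test that Lemma 3 assigns to $U$.
2. Draw $M$ points $y\sim\mathcal Y$ and query each $\chi_y$. If an answer is at most $3\rho/4$, return that $y$.
3. Draw $\phi_1,\dots,\phi_M\sim\mathcal R$ and obtain answers $b_1,\dots,b_M$.
4. Delete from $U$ every $v$ for which
$$\hat S_v=\frac1M\sum_j\big(\omega_v^+(\phi_j)-\omega_v^-(\phi_j)\big)b_j>5\tau.$$

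If no point has been returned, return $0$.

## 5. Convergence Analysis

We first bound the error of the answers.

**Lemma 1.** Let $0<\tau\le1$, $f\le\theta\tau N/4$ and $N\ge CQ\theta^{-2}\tau^{-3}\ln(4Q/\beta)$. With probability at least $1-\beta/2$, each of $Q$ adaptively chosen queries is answered within $\tau$ of its average over $\mathcal H$.

*Proof.* Use batches of size $\lceil18\theta^{-2}\tau^{-2}\ln(4Q/\beta)\rceil$. At most $\tau N/8$ agents are ever polled. The uniform distributions on the unpolled agents and on $\mathcal H$ are therefore within total variation distance $\tau/8+f/N\le3\tau/8$.

Faulty replies contribute at most $8f/(7\theta N)\le2\tau/7$ in absolute value to the conditional mean of $Y/\theta$. That mean is thus within $2\tau/3$ of the target. The Azuma–Hoeffding inequality bounds the remaining error by $\tau/3$, except with probability $\beta/(2Q)$ per query. ∎

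The next lemma is the main technical step. If a hypothetical population has no approximate solution, then one test refutes every candidate.

**Lemma 2.** There is $W\le(d/\rho)^{Ck\ln2k}$ with the following property. Let $D'$ be a distribution on $\mathcal K$ with $D'\chi_y\ge\rho/4$ for all $y\in\mathbb R^d$. Then some test of width $W$ satisfies $D'S_v\ge20\tau$ for every $v\in V$.

The proof is in Appendix A. The bound does not depend on the size or geometry of $V$. A separation argument now removes the dependence of the test on $D'$.

**Lemma 3.** For each nonempty $U\subseteq V$, there are a distribution $\mathcal Y$ on $\mathbb R^d$ and a test of width $W$ such that every distribution $D$ on $\mathcal K$ satisfies
$$\mathbb E_{y\sim\mathcal Y}D\chi_y<\rho/4\qquad\text{or}\qquad\frac1{|U|}\sum_{v\in U}DS_v>10\tau.\tag{3}$$

*Proof.* In the finite-dimensional space $\mathbb R^{\mathcal K}$, take the convex hull of the vectors $\rho/4-\chi_y$, over all $y$, and the vectors $|U|^{-1}\sum_{v\in U}S_v-10\tau$, over all tests of width $W$.

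Suppose this hull misses the open positive orthant. Then some distribution $D'$ has nonpositive inner product with all these vectors. The first family shows that $D'$ satisfies the hypothesis of Lemma 2, and the second contradicts its conclusion.

So some convex combination is positive in every coordinate. Merge its points into $\mathcal Y$ and its tests into one test, choosing either arbitrarily if its total weight is zero. Averaging over $D$ gives (3). ∎

### 5.1. General Redundancy

**Theorem 1.** Let the instance be $r$-redundant with $\|w^*\|\le R$. Suppose that $r\ge2560f/\theta$ and
$$N\ge\theta^{-2}(d/\rho)^{Ck\ln2k}\,\ln^3\frac R{\gamma\beta}.\tag{4}$$
Then DPCE returns a $\gamma$-solution with probability at least $1-\beta$. Each agent sends at most one bit.

*Proof.* DPCE asks at most $2Mt_{\max}$ queries. Since $\tau\ge\rho/(320d)$ and $\ln|V|\le d\ln(3R/\gamma)$, condition (4) lets us apply Lemma 1. Assume from now on that all answers are accurate to $\tau$.

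By Hoeffding's inequality, Markov's inequality and a union bound, the coordinator's draws have the following properties in every round, with probability at least $1-\beta/2$.

- For each $v$, the average of $(\omega_v^+-\omega_v^-)(\phi_j)\,D\phi_j$ is within $\tau$ of $DS_v$.
- For each $v$, the average of $(\omega_v^++\omega_v^-)(\phi_j)$ is at most $3$.
- If the first alternative in (3) holds, some sampled $y$ has $D\chi_y\le\rho/2$.

The first two properties give $|\hat S_v-DS_v|\le4\tau$. Since $DS_{v^*}\le\tau$, the candidate $v^*$ is never deleted.

Under the first alternative in (3), Step 2 returns a point. Under the second, more than a $\tau$ fraction of $U$ has $DS_v>9\tau$, and these candidates are deleted. Since $(1-\tau)^{t_{\max}}|V|<1$, Step 2 eventually returns a point. That point satisfies $D\chi_y\le3\rho/4+\tau\le\rho$. ∎

**Corollary 1 (Exact optimality).** For $r$-redundant integer quadratics of height $Z\ge1$, DPCE followed by rounding returns $w^*$ exactly with probability at least $1-\beta$, provided that $r\ge2560f/\theta$ and
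$$N\ge\theta^{-2}(d/\rho)^{Ck\ln2k}\ln^3(2Z/\beta).$$

*Proof.* Put $H=(dZ)^d$. Here $X^i=\{w:A^iw=b^i\}$, and the equations of any $N-r$ non-faulty agents include $d$ independent rows. By Cramer's rule, each coordinate of $w^*$ is a fraction whose numerator and denominator are at most $H$ in absolute value. The inverse of the matrix formed by these rows has entries at most $(dZ)^{d-1}$ in absolute value. Every $\gamma$-solution $w$ therefore satisfies $\|w-w^*\|_\infty\le dH\gamma$.

Apply Theorem 1 with $R=dH$ and $\gamma=1/(3dH^3)$. Distinct fractions with denominators at most $H$ differ by at least $H^{-2}$, so rounding to the nearest such fraction recovers $w^*$. Finally, $\ln(R/\gamma)=O(d\ln(2dZ))$. ∎

### 5.2. Large Redundancy

**Theorem 2.** Let the instance be $r$-redundant with $\|w^*\|\le R$. Suppose that $r\ge384(d+1)f/\theta$ and
$$N\ge\theta^{-2}(d/\rho)^C\ln^2\frac R{\gamma\beta}.$$
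Then an algorithm using the queries of Section 4.2.2 returns a $\gamma$-solution with probability at least $1-\beta$. Its computation consists of polynomially many projections onto the sets $X^i$, matrix operations and linear programs of polynomial size.

The proof is in Appendix B.

## 6. Privacy Analysis

### 6.1. Privacy of the Algorithms

**Proposition 1.** The algorithms of Theorems 1 and 2 are $\epsilon$-private for every cost profile. The guarantee for a non-faulty agent holds against any fixed strategy of the other participants.

*Proof.* The agent speaks at most once. Given the preceding transcript, each reply has probability between $(1-\theta)/2$ and $(1+\theta)/2$. The ratio of these numbers is $e^\epsilon$, and no other factor in the transcript likelihood depends on the agent's cost. ∎

### 6.2. An Attack on Interactive Algorithms

Fix any algorithm, a finite set $G$ of costs, and $m\le N$. Agents $i>m$ are non-faulty and hold the zero cost. Let $P_0$ be the transcript law when agents $i\le m$ are non-faulty and draw independent uniform costs from $G$.

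Let $\varphi_i(a)$ be the density, with respect to $P_0$, of the law obtained by fixing agent $i$'s cost to $a\in G$. For each transcript, the uniform average of $\varphi_i$ over $G$ is $1$.

**Lemma 4.** Let $D_1$ be a distribution on $G$, and put $L_i=D_1\varphi_i$. Suppose agents $i\le m$ draw independent costs from $D_1$ and are independently faulty with probability $\alpha\in(0,1)$. The faulty agents have a strategy whose transcript law $P_1$ satisfies
$$\operatorname{TV}(P_1,P_0)\le\frac2\alpha\sum_{i\le m}\mathbb E_{P_0}\Big(L_i-1-\frac\alpha2\Big)_+.\tag{5}$$
If $(1-\alpha)L_i<1$ almost surely for all $i$, then $P_1=P_0$.

*Proof.* Since $G$ is finite, each speaker's possible message distributions have densities with respect to their average. A transcript prefix $t$ then has density $p_*(t)\prod_{i\le m}p_i(t\mid a_i)$, where $p_i$ is the product of agent $i$'s message densities.

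Let $p_i^0$ and $p_i^1$ be the averages of $p_i$ under the uniform distribution and under $D_1$. The ratio $L_i(t)=p_i^1(t)/p_i^0(t)$ is a likelihood ratio process. It is therefore a $P_0$-martingale with final value $L_i$. Put
$$b_i(t)=\frac{p_i^0(t)-(1-\alpha)p_i^1(t)}\alpha .$$
This equals $1$ initially and changes only when $i$ speaks. At such a step, $b_i(tx)$ integrates over the message $x$ to $b_i(t)$.

Call a prefix *safe* if every $b_i$ is positive on it and on all earlier prefixes. At a safe prefix, a faulty speaker $i$ draws $x$ with density proportional to $b_i(tx)_+$. This density is at most $b_i(tx)_+/b_i(t)$. After safety is lost, it behaves arbitrarily.

These ratios telescope. Up to and including the first unsafe prefix, agent $i$'s factor, averaged over its cost and fault status, is thus at most
$$(1-\alpha)p_i^1+\alpha(b_i)_+=\max\{p_i^0,(1-\alpha)p_i^1\}.$$
Hence $P_1\le P_0$ on safe transcripts, and $\operatorname{TV}(P_1,P_0)\le P_1(\text{unsafe})$.

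At the first unsafe prefix $t$, only the last speaker $i$ has $b_i\le0$. There $dP_1/dP_0\le L_i(t)$ and $(1-\alpha)L_i(t)\ge1$. The latter implies $L_i(t)\le\frac2\alpha(L_i(t)-1-\frac\alpha2)_+$. Optional stopping for the submartingale $(L_i(t)-1-\frac\alpha2)_+$ gives (5). Under the last hypothesis of the lemma, unsafe prefixes have probability zero. ∎

### 6.3. Redundancy Required by Privacy

The first consequence shows that the condition $r\ge Cf/\theta$ in Theorem 1 is necessary up to its constant. Since $1+1/\theta>2$, it also rules out $2f$-redundancy.

**Theorem 3.** Fix $\epsilon>0$ and $1<\lambda<1+1/\theta$. Let $f$ be sufficiently large, $f<r\le\lambda f$ and $r<N$. For every $\epsilon$-private algorithm, there are an $r$-redundant instance and an attack by at most $f$ agents under which the output satisfies $\|\hat w-w^*\|<1/2$ with probability at most $2/3$.

*Proof.* Since $1+1/\theta=2/(1-e^{-\epsilon})$, we can choose $\alpha$ strictly between $(1-e^{-\epsilon})/2$ and $1/\lambda$. Take $m=r+1$ and $G=\{\frac12\|w\|^2,\frac12\|w-e_1\|^2\}$. Let $D_1$ be either point mass. Both resulting instances are $r$-redundant.

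Privacy gives $L_i\le2/(1+e^{-\epsilon})<1/(1-\alpha)$. By Lemma 4, both instances produce the law $P_0$, so the average success probability is at most $1/2$. For large $f$, there are at most $f$ faults with probability at least $3/4$. Conditioning on this event proves the claim. ∎

For the dimension-dependent bound, let $n$ be a multiple of $4$ and let
$$G=\Big\{a\in\{\pm1\}^n:\prod_ja_j=1\Big\}.$$
Write $D_0$ for the uniform distribution on $G$. For $v\in G$, let $D_v$ be uniform on $\{a\in\{\pm1\}^n:\langle a,v\rangle=0\}$. This set lies in $G$, and the average of $D_v$ over $v\sim D_0$ is $D_0$.

**Lemma 5.** Let $\phi:G\to[e^{-\epsilon},e^\epsilon]$ satisfy $D_0\phi\le2$. If $s\ge1$ and $\eta=48e^4\epsilon s/n\le1$, then
$$\mathbb E_{v\sim D_0}(D_v\phi-D_0\phi-\eta)_+\le3e^{-s}.$$

The proof is in Appendix C.

**Theorem 4.** Let $d\ge C$, $Cd\le r\le N/8$, $1\le f<r$, $\epsilon>0$ and $\delta\le cN^{-2}$. Suppose that
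$$\ln N\le c\,\frac{df}{\epsilon r}.\tag{6}$$
For every $(\epsilon,\delta)$-private algorithm, there are an $r$-redundant instance of integer quadratics of height $1$ and an attack by at most $f$ agents such that
$$\mathbb P\big(\|\hat w-w^*\|\le\tfrac12\|w^*\|\big)\le\tfrac14 .$$

*Proof.* **Step 1: The instance.** Let $n\le d+1$ be the largest multiple of $4$. Identify $a\in G$ with the cost
$$q_a(w)=\frac12\Big(\sum_{j<n}a_jw_j+a_n\Big)^2+\frac12\sum_{n\le j\le d}w_j^2.$$
Draw $v\sim D_0$, and apply Lemma 4 with $m=8r$, $D_1=D_v$ and $\alpha=f/(20m)$. All costs are minimized at the point $w^*$ with $w_j^*=v_jv_n$ for $j<n$ and $w_j^*=0$ otherwise. By Markov's inequality, there are at most $f$ faults with probability at least $0.95$.

**Step 2: Redundancy.** Let $w\ne w^*$. If $w_j\ne0$ for some $j\ge n$, then $w$ minimizes none of the first $m$ costs. Otherwise $x=(w_1,\dots,w_{n-1},1)$ is not a multiple of $v$, so $x_jv_j\ne x_lv_l$ for some $j,l$.

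Under $D_v$, the vector $z=(a_1v_1,\dots,a_nv_n)$ is a uniform balanced sign vector. With probability at least $1/2$ we have $z_j\ne z_l$, and then swapping these entries changes $\langle a,x\rangle$. Hence $D_v(\langle a,x\rangle\ne0)\ge1/4$.

Hyperplanes through the origin have VC dimension at most $n$, and $m\ge8Cd$. By the VC uniform convergence theorem, with probability at least $0.95$ every $w\ne w^*$ fails to minimize more than $m/8=r$ of the costs. The instance is then $r$-redundant for every faulty set.

**Step 3: Indistinguishability.** Averaging the privacy inequalities over the random costs gives, for every $i$ and $a$,
$$\mathbb E_{P_0}(\varphi_i(a)-e^\epsilon)_+\le\delta,\qquad\mathbb E_{P_0}(e^{-\epsilon}-\varphi_i(a))_+\le\delta.$$
Let $\bar\varphi_i$ be $\varphi_i$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $D_0\bar\varphi_i\le2$, and
$$L_i-1\le D_v\bar\varphi_i-D_0\bar\varphi_i+D_v(\varphi_i-e^\epsilon)_++D_0(e^{-\epsilon}-\varphi_i)_+.$$
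Take $s=3\ln N$. By (6), the number $\eta$ in Lemma 5 is at most $\alpha/2$. Neither $P_0$ nor $\varphi_i$ depends on $v$, so we may apply Lemma 5 to each transcript. Inequality (5) gives
$$\mathbb E_v\operatorname{TV}(P_1,P_0)\le\frac{2m}\alpha(3N^{-3}+2\delta)\le40N^2(3N^{-3}+2\delta)\le0.05.$$

**Step 4: Failure.** A successful output has the wrong sign in at most a quarter of the first $n-1$ coordinates. These coordinates of $w^*$ are uniform on half of the cube. An output independent of $v$ therefore succeeds with probability at most $2e^{-(n-1)/8}\le0.05$.

The overall success probability is thus at most $0.1$. With probability at least $0.9$, the instance is $r$-redundant and has at most $f$ faults. Some such instance has success probability at most $1/9$. ∎

## 7. Conclusion

Under local privacy, the redundancy needed for exact fault tolerance depends on both the dimension and the number of agents. For $\epsilon\le1$ and integer quadratic costs, Corollary 1 and Theorem 4 show that the exponent is $df/(\epsilon r)$ up to logarithms, wherever both apply. The upper bound extends to $\gamma$-solutions for all differentiable convex costs.

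The two exponents still differ by a factor of order $\ln(2k)\ln(d/\rho)$. For $\epsilon\gg1$, the lower bound decreases as $1/\epsilon$, while our upper bound does not improve. We also leave open whether the computation in the intermediate range can be made as small as the number of agents.

## Appendix

### A. Proof of Lemma 2

Put $n=d+1$ and $B=\lceil160n/\rho\rceil$. Let $C_K\subset\mathbb R^n$ be the polyhedral cone generated by $K\times\{1\}$. We first construct a log-concave distribution in which the constraints defining it all have bounded scale.

**Lemma 6.** Let $\nu$ be a measure on $\mathcal K$ of mass at most $1$, with $\nu\{K:g\notin C_K\}\ge\rho/8$ for every $g\ne0$. To each $K\in\mathcal K$ one can assign a finitely supported random vector $u$, with $\langle u,\cdot\rangle\le0$ on $C_K$, so that the following holds. If $\bar\nu$ is the resulting measure on pairs $(K,u)$, then
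$$h(g)=B\int\langle u,g\rangle_+\,d\bar\nu$$
is positive for $g\ne0$. Moreover, the density $\mu\propto e^{-h}$ satisfies $\mathbb E_\mu\langle u,g\rangle^2\le1$ for every $K$ and every value of its vector $u$.

*Proof.* Write $C_K=\{g:\langle a,g\rangle\le0\text{ for all }a\in\mathcal A_K\}$, where $\mathcal A_K$ is a finite set of unit vectors. Given $\kappa>0$, numbers $x_a\in[0,1]$ and distributions $\lambda_K$ on $\mathcal A_K$, define
$$h_\kappa(g)=\kappa\|g\|+B\sum_K\nu(K)\sum_{a\in\mathcal A_K}\lambda_K(a)\,x_a\langle a,g\rangle_+.$$
Take expectations under the density proportional to $e^{-h_\kappa}$, and let $\sigma_a^2=\mathbb E\langle a,g\rangle^2$. These expectations are continuous in $(x,\lambda)$. By Kakutani's theorem, we can arrange that $x_a=\min\{1,1/\sigma_a\}$ and that each $\lambda_K$ is supported on maximizers of $x_a\mathbb E\langle a,g\rangle_+$.

Positive homogeneity gives $\mathbb Eh_\kappa=n$. Therefore
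$$B\sum_K\nu(K)\max_{a\in\mathcal A_K}x_a\mathbb E\langle a,g\rangle_+\le n.\tag{7}$$

We claim that $s_\kappa^2=\mathbb E\|g\|^2$ stays bounded along a sequence $\kappa\to0$. Otherwise, pass to a subsequence on which $s_\kappa\to\infty$, $\mathbb Eg/s_\kappa\to b$ and $\mathbb Egg^\top/s_\kappa^2\to\Gamma$. Then $\operatorname{tr}\Gamma=1$ and $\Gamma\succeq bb^\top$. Choose a nonzero $g_0$ in the range of $\Gamma$, taking $g_0=b$ if $b\ne0$.

For sets $K$ of total mass at least $\rho/8$, some $a\in\mathcal A_K$ has $\langle a,g_0\rangle>0$. For such $a$, we have $a^\top\Gamma a>0$ and $\langle a,b\rangle\ge0$. Thus $\sigma_a\to\infty$, and
$$\liminf x_a\mathbb E\langle a,g\rangle_+=\liminf\frac{\mathbb E|\langle a,g\rangle|+\mathbb E\langle a,g\rangle}{2\sigma_a}\ge\frac1{18}.$$
Now (7) gives $B\rho/144\le n$, a contradiction.

Pass to a subsequence on which $(x,\lambda)$ converges, so that $h_\kappa\to h$ uniformly on the unit sphere. The second moments are bounded and the density is at most $1/\int e^{-h_\kappa}$. Hence $\int e^{-h_\kappa}$ is bounded, and $e^{-h}$ is integrable by Fatou's lemma.

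If $h(g_0)=0$ for some $g_0\ne0$, subadditivity would give $h(g+sg_0)\le h(g)$ for all $s\ge0$, contradicting integrability. So $h$ is positive off the origin. Dominated convergence preserves $x_a\sigma_a\le1$. Take $u=x_aa$ with $a\sim\lambda_K$. ∎

The test moves a sample from $\mu$ in the direction of a candidate. Such a move cannot increase the violation of any constraint that the candidate satisfies. It does eventually increase $h$, and this increase is exactly the logarithm of the importance weight. The increase is either visible to a bounded query or concentrated on strongly violated constraints. In the second case, we remove those constraints and repeat.

*Proof of Lemma 2.* **Step 1: Parameters.** Set
$$p=\lceil40B\tau\rceil,\quad\ell=\lceil\log_2(5p)\rceil,\quad T=17\ell p,\quad L=\lceil C\ln B\rceil,\quad J=10pL.$$
We have $\tau\ge1/(2B)$, $\ell\le p\le B$ and $p=O(k)$. For a large enough $C$,
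$$2e^{1-L}+(L+1)e^{1-L/2}\le\frac1{2T},\quad Te^{1-L}\le\tau,\quad e^{-L/2}\le\frac1{16\ell B},\quad1+2JB\ell\le e^L.\tag{8}$$

**Step 2: The reference distribution.** A *state* is a function $z:\mathcal K\to[0,1]$. It is *active* if $D'(1-z)<40\tau$. By hypothesis, every nonzero $g$ lies outside cones of $D'$-mass at least $\rho/4$. Since $40\tau\le\rho/8$, Lemma 6 applies to $\nu=zD'$ in every active state. Fix its objects $\bar\nu,h,\mu$ for each such state.

For $g\in\mathbb R^n$, define a new state and a query by
$$z_g(K)=z(K)\,\mathbb P(\langle u,g\rangle\le L\mid K),\qquad\phi_g(K)=\frac{z(K)}{5L}\,\mathbb E\big[\min\{\langle u,g\rangle_+,5L\}\mid K\big].$$
Each state has finitely many successors, so these choices raise no measurability issue.

The reference process starts at $z=1$. While the state is active, and for at most $T$ stages, it draws $g\sim\mu$, records $\phi_g$ and $1-z_g$, and moves to $z_g$. Pad the record with zero queries to length $2T+1$. Let $\mathcal R$ be the law of a uniformly chosen entry. This law does not depend on a candidate.

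**Step 3: The process of a candidate.** Fix $v\in V$. The following process starts at $z=1$ and outputs a pair of queries $(\phi^+,\phi^-)$.

In the current state, let $\tilde v$ be the positive multiple of $(v,1)$ for which $\max|\langle u,\tilde v\rangle|=1$ on the support of $\bar\nu$. It exists because $h(v,1)>0$. Draw $g\sim\mu$ and put
$$\Delta(s)=h(g+s\tilde v)-h(g).$$
This function is convex and $B$-Lipschitz, with $\Delta(0)=0$. Let $E_g=\{(K,u):|\langle u,g\rangle|>L\}$. Call $g$ *good* if
$$\Delta(4L)\ge2L\qquad\text{and}\qquad\int_{E_g}|\langle u,g\rangle|\,d\bar\nu\le e^{-L/2}.$$

To bound the failure probability, take $u_0$ with $|\langle u_0,\tilde v\rangle|=1$, and let $F=\{g:\Delta(4L)<2L,\ |\langle u_0,g\rangle|\le L\}$. By (1),
$$\mu(F)\le e^{2L}\mu(F+4L\tilde v)\le e^{2L}e^{1-3L}.$$
So the first condition fails with probability at most $2e^{1-L}$. By (1) and Markov's inequality, the second fails with probability at most $(L+1)e^{1-L/2}$. By (8), $g$ is good except with probability $1/(2T)$. If it is not good, output $(0,0)$.

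For good $g$, convexity gives $\Delta(s)\ge s/2$ for $s\ge4L$. Let $s_0$ be the first positive multiple of $1/B$ with $\Delta(s_0)\ge J$. Then $s_0\le2J$ and $\Delta(s_0)\le J+1$. Define
$$s_j=2^{-j}s_0,\qquad m_j=\bar\nu\{s_j\langle u,\tilde v\rangle>4L\}\qquad(j\ge0).$$
If $s_j\le4L$, then $m_j=0$. If $s_j>4L$, then $j<\ell$. There are two cases.

**(a)** Some $j$ has $s_j>4L$ and $Bm_j\ge\Delta(s_j)/(16L\ell)$. Take the least such $j$, use the shift $s=s_j$, and put $g'=g+s\tilde v$. If $z_{g'}$ is active, continue from it. Otherwise output $(1-z_{g'},0)$.

**(b)** No such $j$ exists. Use the shift $s=s_0$, put $g'=g+s\tilde v$, and output $(\phi_{g'},\phi_g)$.

In both cases, call $\Delta(s)\in[2L,J+1]$ the *cost* of the stage.

**Step 4: Progress in case (a).** Every pair counted by $m_j$ and lying outside $E_g$ has $\langle u,g'\rangle>L$. Also $\bar\nu(E_g)\le e^{-L/2}$. Using $\Delta(s)\ge2L$ and (8),
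$$D'(z-z_{g'})\ge m_j-e^{-L/2}\ge\frac{\Delta(s)}{32L\ell B}.$$
The stages before the last remove less than $40\tau\le p/B$ in total. Their costs therefore sum to less than $32L\ell p$, and each is at least $2L$. So the process has at most $T$ stages, and its total cost is at most
$$32L\ell p+J+1\le43L\ell p.\tag{9}$$
If it ends in case (a), then $D'(\phi^+-\phi^-)\ge40\tau$, because the final state is inactive.

**Step 5: Progress in case (b).** For every real $x$,
$$(x-4L)_+\le4L\sum_{j\ge0}2^j\,\mathbf 1\{x>2^j4L\}.$$
Convexity gives $\Delta(s_j)\le2^{-j}\Delta(s_0)$. Since case (a) fails and at most $\ell$ of the $m_j$ are nonzero,
$$B\int(s_0\langle u,\tilde v\rangle-4L)_+\,d\bar\nu\le4L\sum_j2^jBm_j\le\frac{\Delta(s_0)}4.$$
Since $g$ is good, it follows that
$$B\int(\langle u,g'\rangle-5L)_+\,d\bar\nu\le\frac{\Delta(s_0)}4+Be^{-L/2}\le\frac{\Delta(s_0)}2.$$
The left side equals $h(g')-5LB\,D'\phi_{g'}$, while $5LB\,D'\phi_g\le h(g)$. Therefore
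$$D'(\phi^+-\phi^-)\ge\frac{\Delta(s_0)}{10LB}\ge\frac pB\ge40\tau.$$

Define $S_v=\mathbb E[\phi^+-\phi^-]$. With probability at least $1/2$, every sample in the process is good. Steps 4 and 5 give $D'S_v\ge20\tau$.

**Step 6: Sets containing the candidate.** Let $v\in K$. In every stage, each value of the vector $u$ assigned to $K$ satisfies $\langle u,g'\rangle\le\langle u,g\rangle$. An ending in case (b) therefore has $\phi^+(K)\le\phi^-(K)$.

In an ending in case (a), $\phi^+(K)$ is at most the sum over stages of $\mathbb P(\langle u,g\rangle>L\mid K)$. Given the past, each unshifted $g$ has law $\mu$. By (1) and (8),
$$S_v(K)\le Te^{1-L}\le\tau.$$

**Step 7: Width.** All shifts, together with $0$, belong to a fixed set of size at most $1+2JB\ell\le e^L$. On the event that a stage uses the shift $s$, the density of $g'$ is at most
$$\mu(g'-s\tilde v)=e^{\Delta(s)}\mu(g').$$
Fix a number of stages and a sequence of shifts. By (9), the joint density of the shifted samples is at most $e^{43L\ell p}$ times their density in the reference process. The same bound holds if the last sample is left unshifted, as it is for $\phi^-$ in case (b).

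For each number of stages there are at most $e^{LT}$ shift sequences. Each nonzero output is one of the two queries recorded at the last stage, and the last entry of the reference record is always zero. The laws of $\phi^+$ and $\phi^-$ are therefore both at most
$$(2T+1)e^{60L\ell p}\,\mathcal R.$$
Let $\omega_v^\pm$ be their densities. Since $L\ell p=O(k\ln(2k)\ln(d/\rho))$, the test has the required width. ∎

### B. Proof of Theorem 2

Rescale so that $R=1$. Put $n=d+1$ and $\xi=\rho/(12n)$, and use tolerance $\tau=\xi/4$. The hypothesis on $r$ gives $f\le\theta\tau N/4$. From Step 2 on, expectations are averages over $\mathcal H$.

**Step 1: Vector averages.** Let $\sigma$ be uniform on a four-wise independent family of $O(p^2)$ sign vectors in $\mathbb R^p$. For a unit vector $x$, we have $\mathbb E\langle\sigma,x\rangle^2=1$ and $\mathbb E\langle\sigma,x\rangle^4\le3$. Thus $\mathbb E|\langle\sigma,x\rangle|\ge1/\sqrt3$.

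By separation, every vector in the unit ball equals $\mathbb E[b(\sigma)\sigma]$ for coefficients $|b(\sigma)|\le\sqrt3$, which a linear program finds. Querying each coefficient gives its average within $2\sqrt3\tau\le\xi$. Since $\mathbb E|\langle\sigma,x\rangle|\le1$, the reconstructed vector average also has error at most $\xi$.

**Step 2: Separation.** Define
$$C^i=\{(sw,s):s>0,\ \operatorname{dist}(w,X^i)\le\gamma\}.$$
Every non-faulty $C^i$ contains the ball $\mathcal B$ of radius $\gamma/4$ around $(w^*,1)$.

If $y=(z,s)\notin C^i$, agent $i$ can find $a\ne0$ with $\langle a,y\rangle\le0$ and $\langle a,\cdot\rangle\ge0$ on $C^i$. For $s\le0$, take $a=(0,1)$. Otherwise take $a=(-g,\langle g,w\rangle)$, where $w=z/s$ and $g=w-\operatorname{proj}_{X^i}w$.

Maintain an invertible matrix $A$, initially $I$. Let $u^i(y)=0$ if $A^{-1}y\in C^i$. Otherwise let $u^i(y)$ be the unit vector along $A^{-\top}a$, where $a$ is the separator for $A^{-1}y$.

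**Step 3: One phase.** Start from $y_0=0$ and perform $T=\lceil\xi^{-2}\rceil$ iterations. In iteration $t$, query the rejection rate $\mathbb E\|u^i(y_t)\|^2$. If the answer is at most $3\rho/4$, the rate is at most $\rho$. Then $A^{-1}y_t=(z,s)$ has $s>0$, and we return the $\gamma$-solution $z/s$.

Otherwise the rate is at least $\rho/2$. Estimate $m_t=\mathbb Eu^i(y_t)$ by Step 1. Project the estimate onto $\{m:\|m\|\le1,\ \langle m,y_t\rangle\le0\}$, which contains $m_t$, and add the result to $y_t$ to get $y_{t+1}$. Then $\|y_T\|\le\sqrt T$, so $\bar m=T^{-1}\sum_tm_t$ has norm at most $2\xi$.

**Step 4: Rescaling.** The matrix $\Sigma=T^{-1}\sum_t\mathbb E\,u^i(y_t)u^i(y_t)^\top$ has trace at least $\rho/2$. For $x\in A\mathcal B$, we have $0\le\langle u^i(y_t),x\rangle\le\|x\|$, so
$$x^\top\Sigma x\le\|x\|\langle\bar m,x\rangle\le2\xi\|x\|^2.$$
Estimate $\Sigma$ within $\xi$ in Frobenius norm by Step 1. Project onto the positive semidefinite matrices of trace at least $\rho/2$, obtaining $\hat\Sigma$. Replace $A$ by $(I+2\hat\Sigma/\rho)^{1/2}A$ and start a new phase.

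This multiplies the volume of $A\mathcal B$ by at least $\sqrt2$. It multiplies the squared length of each of its points by at most $1+6\xi/\rho=1+1/(2n)$. Initially these lengths are at most $2$. After $j$ complete phases,
$$2^{j/2}(\gamma/4)^n\le2^ne^{j/4},$$
so $j\le11n\ln(8/\gamma)$. The algorithm asks at most $(d/\rho)^C\ln(8/\gamma)$ queries, and Lemma 1 completes the proof. ∎

### C. Proof of Lemma 5

**Step 1: Fourier expansion.** Let $z$ be a uniform balanced sign vector, and put $\lambda_j=\mathbb E[z_1\cdots z_j]$. The identity $\prod_i(1+z_ix)=(1-x^2)^{n/2}$ gives $\lambda_j=0$ for odd $j$. For even $j\le n/2$, it gives
$$|\lambda_j|=\prod_{i=1}^{j/2}\frac{2i-1}{n-2i+1}\le\Big(\frac{2j}n\Big)^{j/2},$$
and these values are nonincreasing in $j$. Also $\lambda_{n-j}=\lambda_j$.

Extend $\psi=\phi-D_0\phi$ by zero outside $G$. For $v\in G$,
$$Y(v):=D_v\phi-D_0\phi=\sum_S\lambda_{|S|}\hat\psi(S)\prod_{i\in S}v_i.$$
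Choose $\omega:G\to[0,1]$ with $D_0\omega=e^{-s}$ by filling the points with the largest values of $Y$ first. Extend $\psi'=2e^s\omega$ by zero outside $G$.

Functions supported on $G$ have equal Fourier coefficients at complementary sets, and $\hat\psi(\emptyset)=0$. Let $b_j,b_j'$ be the $L_2$ norms of the degree-$j$ parts of $\psi,\psi'$. Then
$$e^sD_0(\omega Y)\le2\sum_{\substack{2\le j\le n/2\\ j\text{ even}}}|\lambda_j|\,b_jb_j'.\tag{10}$$

**Step 2: Bounding the levels.** Put $(A,\ell)=(3\epsilon,1)$ if $\epsilon\le1$, and $(A,\ell)=(3,\epsilon)$ otherwise. Put $\ell'=2s$. Then
$$\|\psi\|_1\le A,\quad\|\psi\|_\infty\le Ae^\ell,\quad\|\psi'\|_1=1,\quad\|\psi'\|_\infty\le e^{\ell'}.$$
In particular, $\|\psi\|_{1+\vartheta}\le Ae^{\vartheta\ell}$. Applying (2) with $\vartheta=\min\{1,j/\ell\}$, and likewise for $\psi'$, gives
$$b_j\le A\big(e^2\max\{1,\ell/j\}\big)^{j/2},\qquad b_j'\le\big(e^2\max\{1,\ell'/j\}\big)^{j/2}.$$

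Let $x=2e^4\ell\ell'/n$, so that $\eta=4Ax$. Let $j_1$ be the least even integer exceeding $\max\{\ell,\ell'\}$, so that $j_1\le3\ell\ell'$. Each term of the sum in (10) with $j<j_1$ is at most $Ax^{j/2}$. The remaining terms, if any, total at most
$$|\lambda_{j_1}|\,\|\psi\|_2\|\psi'\|_2\le A(2j_1/n)^{j_1/2}e^{j_1}\le Ax^{j_1/2}.$$
If $x\le1/2$, then (10) is at most $4Ax=\eta$. For $\epsilon>1$, this case always holds because $\eta\le1$. For $\epsilon\le1$ and $x>1/2$, we have $|Y|\le A<\eta$ directly. Thus $e^sD_0(\omega Y)\le\eta$ in all cases.

**Step 3: The upper tail.** By the choice of $\omega$, we have $Y\le\eta$ wherever $\omega<1$. Since $Y\ge-2$,
$$D_0(Y-\eta)_+\le D_0\big(\omega(Y+2)\big)\le(\eta+2)e^{-s}\le3e^{-s}.\qquad∎$$
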